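\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,xspace,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{question}[theorem]{Question}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\poly}{poly}
\newcommand{\clique}{\textsc{Congested Clique}\xspace}
\newcommand{\tO}{\widetilde{O}}

\title{Near-Additive All-Pairs Shortest Paths for Unweighted Undirected Graphs in Constant Rounds of the Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give deterministic \clique algorithms that approximate all distances in an undirected graph up to a factor $1+\epsilon$ and an additive term. For every fixed $\epsilon\in(0,1]$, the following hold with $\beta=O(\epsilon^{-1}\log(2/\epsilon))$, which is independent of the number of nodes $n$.
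\begin{itemize}
\item In unweighted graphs, $O(1)$ rounds suffice to estimate every distance $d$ by a value between $d$ and $\min\{(1+\epsilon)d+\beta,\,2d\}$. The near-additive algorithm of Dory and Parter takes $\poly(\log\log n)$ rounds and has additive term $O(\epsilon^{-1}\log\log n)^{\log\log n}$.
\item With polynomially bounded positive integer weights, $O(\log\log\log n)$ rounds suffice for an estimate of at most $(1+\epsilon)d+\beta W$, where $W$ is the largest edge weight on a shortest path between the two nodes.
\end{itemize}
Both results use a reduction that turns any constant-factor approximation into a near-additive one in $\poly(1/\epsilon)$ rounds. The reduction replaces the usual hierarchy of $\log\log n$ levels of pivots by a number of levels that depends only on $\epsilon$.
\end{abstract}

\tableofcontents

\section{Introduction}

In the all-pairs shortest paths problem (APSP), every node of a graph has to learn its distance to every other node. We ask how accurately this can be done in a constant number of rounds of the \clique model.

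The model has $n$ nodes, each of which initially knows its incident edges in an input graph $G$ on the same nodes. In a round, every node may send a separate message of $O(\log n)$ bits to every other node. Only the number of rounds is counted.

\subsection{Distance computation in the congested clique}

The known algorithms for exact APSP use matrix multiplication and take a polynomial number of rounds~\cite{CKKLPS}. Censor-Hillel, Dory, Korhonen and Leitersdorf~\cite{CDKL} showed that approximation is much faster. Their main theorem is a deterministic $(2+\epsilon)$-approximation for unweighted undirected graphs in $O(\log^2 n/\epsilon)$ rounds. For constant $\epsilon$, Dory and Parter~\cite{DP} reduced this to $\tO((\log\log n)^2)$ rounds with randomization and $\tO((\log\log n)^4)$ rounds without.

Later algorithms are faster but less accurate. An $O(\log n)$-approximation takes $O(1)$ rounds~\cite{DFKL,CZ}. Bui, Chandra, Chang, Dory and Leitersdorf~\cite{BCCDL} gave a randomized $(7^4+\epsilon)$-approximation for weighted graphs in $O(\log\log\log n)$ rounds, and asked whether a constant factor is possible in constant rounds. Cho, Dory, Maus and de Vos~\cite{CDMV} obtained a constant factor in $O(\log\log\log n)$ rounds deterministically.

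A factor below $2$ would allow one to multiply Boolean matrices~\cite{DHZ,KS}. However, that reduction only needs to tell distance $2$ from distance $4$. It leaves room for a \emph{near-additive} estimate, which is at most $(1+\epsilon)d+\beta$ for a pair at distance $d$. Dory and Parter~\cite{DP} compute such estimates within the round bounds above, with $\beta=O(\epsilon^{-1}\log\log n)^{\log\log n}$. This improves on the factor $2$ only for distances larger than every fixed power of $\log n$.

\begin{question}\label{q}
Can all distances above some constant be approximated within $1+\epsilon$, and can this be done in a constant number of rounds?
\end{question}

\subsection{Our contributions}

\paragraph{All-pairs shortest paths.} For unweighted undirected graphs, the answer to both parts of Question~\ref{q} is yes.

\begin{theorem}\label{thm:main}
Let $0<\epsilon\le1$. There is a deterministic \clique algorithm for unweighted undirected graphs that takes $O(\epsilon^{-3}\log^2(2/\epsilon))$ rounds and gives every node $u$, for every $v$, an estimate $\hat d(u,v)$ with
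\[
d(u,v)\le \hat d(u,v)\le\min\Bigl\{(1+\epsilon)\,d(u,v)+O\bigl(\epsilon^{-1}\log(2/\epsilon)\bigr),\ 2\,d(u,v)\Bigr\}.
\]
\end{theorem}

The first term of the minimum is our main result. Compared with~\cite{DP}, neither the additive term nor the number of rounds depends on $n$. The second term needs a short extra argument for close pairs. We include it so that the guarantee is better than the factor $2+\epsilon$ of~\cite{CDKL,DP} at every positive distance.

\paragraph{Weighted graphs.} Let $W(u,v)$ be the largest edge weight on a shortest $u$--$v$ path. If there are several shortest paths, any one may be used.

\begin{theorem}\label{thm:weighted}
Let $0<\epsilon\le1$. There is a deterministic \clique algorithm for undirected graphs with polynomially bounded positive integer weights that takes $O(\log\log\log n+\epsilon^{-3}\log^2(2/\epsilon))$ rounds and computes, for all $u,v$, an estimate with
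\[
d(u,v)\le \hat d(u,v)\le(1+\epsilon)\,d(u,v)+O\bigl(\epsilon^{-1}\log(2/\epsilon)\bigr)\cdot W(u,v).
\]
\end{theorem}

The weighted bound of~\cite{CDKL} is $(2+\epsilon)d+(1+\epsilon)W$ in $O(\log^2n/\epsilon)$ rounds. Our bound is smaller when $W$ is a sufficiently small fraction of $d$. It is larger when one edge dominates the path.

\subsection{Our techniques}

The near-additive algorithm of~\cite{DP} sends one sparse emulator of $G$ to all nodes. For emulators with $n^{1+o(1)}$ edges, the additive term cannot be a fixed polynomial in $1/\epsilon$~\cite{ABP}. We therefore work with distance tables that stay distributed.

\paragraph{Levels of pivots.} For a size $\kappa$, there is a set of roughly $n/\kappa$ \emph{pivots} such that every node has a pivot among its $\kappa$ nearest nodes. Consider sizes $\kappa_0\approx\sqrt n$ and $\kappa_{i+1}\approx\kappa_i^{2/3}$. By sparse matrix multiplication, distances from the pivots of level $i$ yield distances from the pivots of level $i+1$, at the price of a small detour. After about $\log\log n$ levels every node is a pivot. Each level, however, adds both rounds and error.

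\paragraph{Stopping after few levels.} Our main idea is to enter this hierarchy near its top. Cut a shortest $u$--$v$ path into $m=\poly(1/\epsilon)$ pieces. Until the path first comes close to a pivot of level $j$, each piece is one of $\kappa_j$ possibilities. So $u$ can list $\kappa_j^m$ candidates for the point where this happens. If $j-i$ is a suitable multiple of $\log m$, the list is shorter than $\kappa_i$. One sparse product then combines the lists of all nodes with the distances from level $i$.

This is accurate if the path first approaches levels $i$ and $j$ at nearly the same place. These places move monotonically along the path as the level changes. Hence one of $1/\epsilon$ consecutive choices of $(i,j)$ works, and $O(\epsilon^{-1}\log m)$ levels are enough.

\paragraph{The initial approximation.} The method above starts from a constant-factor approximation. For weighted graphs we take it from~\cite{CDMV}. For unweighted graphs we compute it in $O(1)$ rounds by growing balls.

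Suppose nodes know their balls of radius $s$. We cover the shortest paths of length at most $s$ by blocks of diameter $O(hs)$ and total size $n^{1+O(1/h)}$. The blocks are computed from a cut sparsifier, which guarantees that few paths are missed, and we repeat on the missed paths. Each block is then compressed to an emulator. A path of length $hs$ needs only $h$ blocks, and the relevant combinations can be tried in parallel. The radius thus grows by a factor $h$, and we can take $h$ to be a fixed root of the target radius.

\subsection{Additional related work}

\paragraph{Distance computation in the congested clique and MPC.} We use the sparse matrix multiplication theorem of~\cite{CDKL}, and Section~\ref{sec:short} adapts their case analysis for unweighted APSP. From Bui et al.~\cite{BCCDL} we take the derivation of exact shortcuts from approximate distances (Lemma~\ref{lem:shortcuts}) and the passage from nearest sets to a skeleton graph. They also enumerate tuples of bins of edges, in the style of~\cite{DLP}, as we do in Lemma~\ref{lem:search}. Lemma~\ref{lem:degree} is a simple variant of the spanners of~\cite{DFKL,CDMV}. Multi-source distances are studied in~\cite{CDKL,DP,EN}. For the related MPC model, see~\cite{DM,CQ}.

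\paragraph{Distance computation in the sequential setting.} Passing distances from a sparse set of pivots to a denser one goes back to Dor, Halperin and Zwick~\cite{DHZ}. Baswana and Kavitha~\cite{BK} use such levels for stretch $2$. Doubly exponential levels appear in the near-quadratic algorithms of Gupta~\cite{Gupta} and Gupta and Shandilya~\cite{GS}.

\paragraph{Emulators and covers.} Splitting a path at its outermost dense nodes is standard for near-additive spanners~\cite{EP,TZ}. Structures with the trade-off of Lemma~\ref{lem:emulator} are known, see for example~\cite{BP}. The clustering in Lemma~\ref{lem:cluster} is that of Awerbuch and Peleg~\cite{AP}. We prove the versions we need.

\subsection{Preliminaries}

\paragraph{Notation.} The node set is $V=[n]$, where $n$ exceeds a sufficiently large constant. Graphs are undirected, and weights are positive integers bounded by $\poly(n)$. Logarithms are in base $2$, and a \emph{word} has $O(\log n)$ bits. We assume $\epsilon\ge1/n$, since otherwise every node can learn $G$ in $O(1/\epsilon)$ rounds.

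Let $B(v,r)=\{u:d(v,u)\le r\}$. Let $r_\kappa(v)$ be the least $r$ with $|B(v,r)|\ge\kappa$, or $\infty$ if there is none. The triangle inequality gives
\begin{equation}\label{eq:lip}
r_\kappa(x)\le d(x,y)+r_\kappa(y).
\end{equation}
A \emph{shortcut} is a pair $\{x,y\}$ with a weight of at least $d(x,y)$. Every finite estimate we compute is the weight of a walk of shortcuts, so we never underestimate a distance.

\paragraph{Routing and helpers.} If every node sends and receives $O(n)$ words, they can be delivered deterministically in $O(1)$ rounds~\cite{Lenzen}. We call this a \emph{step}. A \emph{helper} is an extra processor that is simulated by a node and sends and receives $O(n)$ words per step. We may use up to $n$ helpers at a time.

An algorithm is \emph{narrow} if it has $O(1)$ steps and $\tO(\sqrt n)$ helpers, and each node, apart from simulating a helper, sends and receives $\tO(\sqrt n)$ words. Running polylogarithmically many instances of a narrow algorithm side by side, with separate helpers, is again narrow. We use three operations.
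\begin{itemize}
\item \emph{Dealing} $N$ items means spreading them over $\lceil N/n\rceil$ helpers, at most $n$ each. One helper collects the counts of all holders and returns prefix sums, which determine the destinations.
\item A helper can \emph{copy} $O(n)$ words to other helpers by giving $O(1)$ words to each node, which forwards them. With $\kappa$ copies it can answer $\kappa$ one-word \emph{queries} about its data from each node.
\item In a \emph{lookup}, each node has a list of $O(\kappa)$ words and requests the lists of at most $\kappa$ nodes. Helper $(i,j)$ receives the $i$th request and the $j$th word of every node, and answers those requests. This takes $O(1)$ rounds for $\kappa\le\sqrt n$ and is narrow for $\kappa\le n^{1/4}$.
\end{itemize}

\paragraph{Matrices.} All matrices are $n\times n$, and node $v$ holds row $v$. Transposing takes one round. We write $\star$ for the min-plus product, $X^j$ for min-plus powers, and $I$ for the matrix with zero diagonal and $\infty$ elsewhere. A matrix has \emph{density} $\rho$ if it has at most $\rho n$ finite entries.

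\begin{lemma}[\cite{CDKL}]\label{lem:mm}
If $X$, $Y$ and $X\star Y$ are known to have densities $\rho_1,\rho_2,\rho_3$, then $X\star Y$ can be computed deterministically in $O((\rho_1\rho_2\rho_3)^{1/3}/n^{2/3}+1)$ rounds.
\end{lemma}

We call $(\rho_1,\rho_2,\rho_3)$ the \emph{type} of the product, omitting constant factors. We use the lemma only when $\rho_1\rho_2\rho_3=O(n^2)$, so each product takes $O(1)$ rounds.

\paragraph{Hitting sets.} The following bound is known~\cite{CDMV}. We prove it, by the method of~\cite{CPS}, because we need a narrow algorithm.

\begin{lemma}\label{lem:hit}
Suppose that some nodes $v$ each know a set $T_v\subseteq V$ with $|T_v|\ge\kappa\ge1$. A narrow algorithm lets each of them choose an element of $T_v$ so that $O(n/\kappa^{0.9})$ distinct nodes are chosen.
\end{lemma}
\begin{proof}
Embed $V$ in a field of size $2^b\in[n,2n)$, and fix a subset $Z$ containing a fraction $p\in[\kappa^{-0.9},2\kappa^{-0.9}]$ of the field. Draw nine independent random affine maps, and let $S$ consist of the nodes that some map sends into $Z$. By pairwise independence and Chebyshev's inequality, one map sends no element of $T_v$ into $Z$ with probability at most $1/(p\kappa)\le\kappa^{-0.1}$. So $S$ misses $T_v$ with probability at most $\kappa^{-0.9}$.

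Let $\Phi$ be $|S|$ plus the number of missed sets. Then $\mathbb E\Phi\le19n/\kappa^{0.9}$, and $\Phi$ is a sum of one term per node, which that node can compute from the $18b$ random bits. Fix these bits $\lfloor\frac12\log n\rfloor$ at a time. For each possible value, a helper adds up the conditional expectations of the terms, and the best value is announced. After $O(1)$ steps we have $\Phi\le19n/\kappa^{0.9}$. Node $v$ chooses an element of $S\cap T_v$ if there is one, and any element of $T_v$ otherwise.
\end{proof}

\paragraph{Spanners and sparsifiers.} A \emph{$t$-spanner} is a subgraph that preserves distances up to a factor $t$. For every integer $a\ge1$, a weighted graph on $N$ nodes has a $(2a-1)$-spanner with $O(N^{1+1/a})$ edges~\cite{ADDJS}. For $0<\eta<1$, it also has an \emph{$\eta$-sparsifier}: a reweighted subgraph with $O(N/\eta^2)$ edges that preserves the weight of every cut up to a factor $1\pm\eta$~\cite{BSS}.

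\begin{lemma}\label{lem:spanner}
Suppose that each node holds at most $n$ weighted edges, all with endpoints in one set of $O(n^{0.91})$ nodes. In $O(1)$ rounds, all nodes can learn the same $O(1)$-spanner of these edges.
\end{lemma}
\begin{proof}
While more than $n$ edges remain, deal them, and let each helper replace its share by a $39$-spanner with $O(n^{0.91\cdot1.05})\le n^{0.96}/2$ edges. Each repetition divides the number of edges by at least $n^{0.04}$, so there are at most $25$ repetitions. Finally, copy the remaining edges to all nodes.
\end{proof}

\section{Covering short paths}\label{sec:cover}

In this section and the next, $G$ is unweighted and $k=\lceil n^{1/10}\rceil$. A \emph{$\Lambda$-witness} for $v$ is a set of $k$ nodes of $B(v,\Lambda)$. For an integer $s\ge1$, an \emph{$(s,\Lambda)$-scan} gives every node $v$ one of two states:
\begin{itemize}
\item $v$ is \emph{full}, and knows a $\Lambda$-witness; or
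\item $v$ is \emph{exact}, $|B(v,s)|<k$, and $v$ knows the subgraph induced by $B(v,s)$.
\end{itemize}
Exact nodes have degree less than $k$. A \emph{bundle} is a set of at most $k^2$ shortcuts held by one node. Each node will hold $\tO(k^2)$ shortcuts in all its bundles together.

Fix integers $h$ and $s$ with
\begin{equation}\label{eq:hs}
2\le h\le2\log^{2/9}n,\qquad h^3\le s\le h^8,
\end{equation}
and let $K=n^{1/(500h)}$. Note that $s$ is polylogarithmic, while $K$ grows faster than every power of $\log n$.

\begin{theorem}\label{thm:cover}
Given an $(s,\Lambda)$-scan with parameters as in~\eqref{eq:hs}, a narrow algorithm marks some nodes, including all full nodes, and creates bundles such that:
\begin{enumerate}
\item every marked node knows a $(\Lambda+O(hs))$-witness;
\item the bundles contain at most $nK^{41}$ shortcuts in total;
\item if $x$ is unmarked and $1\le d(x,y)\le s$, then some bundle contains an $x$--$y$ path of weight $O(s)$.
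\end{enumerate}
\end{theorem}

\subsection{Local constructions}

The next two constructions are carried out inside a single processor.

\begin{lemma}\label{lem:emulator}
Every unweighted graph on $N\le n$ nodes has a set of $O(NK\log^2n)$ shortcuts in which any two nodes at distance $d$ are joined by a path of weight $O(d+h^3)$.
\end{lemma}
\begin{proof}
Let $r(x)$ be the least $r\in\{1,7,7^2,\dots\}$ with $|B(x,7r)|\le K|B(x,r)|^2$. If $r(x)=7^j$, induction gives $|B(x,7^j)|\ge K^{2^j-1}$. Hence $2^j\le500h+1$ and $r(x)=O(h^3)$.

Group the nodes by $r=r(x)$ and by the power of two $M$ with $M\le|B(x,r)|<2M$. There are $O(\log^2n)$ groups. In each group, choose a maximal set of \emph{centers} whose balls of radius $r$ are disjoint. There are at most $N/M$ centers, and every node of the group is within $2r$ of one. Join every node that is within $3r$ of a center to its nearest center, and join any two centers within distance $6r$, using distances as weights.

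The centers joined to a center $z$ have disjoint balls of size at least $M$ inside $B(z,7r)$, and $|B(z,7r)|\le4KM^2$. So there are at most $4KM$ of them, and the group contributes $O(NK)$ shortcuts.

If $d(x,y)\le r=r(x)$, then $x$ and $y$ are joined to centers of the group of $x$ at distances at most $2r$ and $3r$. These centers are within $6r$ of each other, which gives an $x$--$y$ path of weight at most $11r$. Now follow a shortest path, advancing $r(x)$ edges from each current node $x$. Only the last advance can be shorter, so the total weight is at most $11d+O(h^3)$.
\end{proof}

\begin{lemma}\label{lem:cluster}
Let $H$ be a graph with node weights $\mu\ge1/n$ of total at most $2$. For a node set $A$, let $A^+$ consist of $A$ and its neighbors. The nodes can be partitioned into sets $A_1,A_2,\dots$ so that $\sum_j\mu(A_j^+)\le2K$ and any two nodes of $A_j^+$ are $O(h)$ hops apart in $H$.
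\end{lemma}
\begin{proof}
While there is an unassigned node $z$, put $Y_0=\{z\}$. Let $X_i$ be the set of unassigned nodes $x$ such that $\{x\}^+$ meets $Y_i$, and let $Y_{i+1}=X_i^+$. The sets $Y_i$ are increasing. Stop at the first $i$ with $\mu(Y_{i+1})\le K\mu(Y_i)$, make $X_i$ the next part, and call $Y_i$ its kernel.

Since $K^i/n\le\mu(Y_i)\le2$, we have $i=O(h)$, and $X_i^+$ is within $2i+2$ hops of $z$. Every later kernel lies in a union of sets $\{x\}^+$ with $x$ still unassigned, and these sets miss $Y_i$. So the kernels are disjoint, and $\sum_j\mu(A_j^+)\le2K$.
\end{proof}

\subsection{Algorithm description}

\paragraph{Segments.} Mark all full nodes. An exact node $x$ with a full node in $B(x,s)$ copies that node's witness and is marked too. The other nodes are \emph{active}. Each active $x$ fixes a shortest path to every other node of $B(x,s)$. We call these paths its \emph{segments}.

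The \emph{class} of $x$ and of its segments is the power of two $M$ with $M\le|B(x,s)|<2M$. Class $M$ has at most $2nM$ segments. We process all classes $M\ge K^{40}$ in parallel, as follows.

\paragraph{Pivots.} Apply Lemma~\ref{lem:hit} to the balls $B(x,s)$ of class $M$. Every node $z$ in one of these balls is exact, so by a lookup it finds a node $x\in B(z,s)$ of class $M$. It takes the choice of $x$ as its pivot $p(z)$. Thus $d(z,p(z))\le2s$, and the set $\Pi$ of all these pivots has size $O(n/M^{0.9})$. A helper, the \emph{leader} of the class, learns $p$.

\paragraph{Phases.} Let $\eta=M^{-0.1}$. Initially, $R$ is the set of all segments of the class. We run the following phase $21$ times, stopping early if $R$ becomes empty.

\begin{oframed}
\begin{enumerate}
\item Form a multigraph $\Gamma$ on $\Pi$. For each segment in $R$, with first node $x$, and each node $z$ on it with $p(z)\ne p(x)$, add an edge $\{p(x),p(z)\}$ of weight $1$.
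\item Deal the edges, and let each helper replace its share by an $\eta$-sparsifier. Do this once more with the resulting edges. Send the final graph $H$, and $|R|$, to the leader.
\item Let $\vol(A)$ be the sum of the weighted degrees in $H$ of the nodes of $A$. The leader applies Lemma~\ref{lem:cluster} to $H$ with
\[
\mu(A)=\frac{|p^{-1}(A)|}{n}+\frac{\vol(A)}{3s|R|},
\]
and defines the \emph{blocks} $U_j=p^{-1}(A_j^+)$.
\item A node $x$ of class $M$ with $p(x)\in A_j$ removes from $R$ those of its segments that lie inside $U_j$. If $|U_j|\ge k$, it also takes $k$ nodes of $U_j$ as a witness and is marked.
\item If $|U_j|<k$, then node number $j$ learns $G[U_j]$ and applies Lemma~\ref{lem:emulator} to it. The result is one bundle.
\end{enumerate}
\end{oframed}

At the end, each segment that was never removed becomes a bundle with a single shortcut, joining its ends and weighted by its length. This includes all segments of the classes $M<K^{40}$.

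\subsection{Complexity}

\begin{claim}\label{cl:narrow}
The algorithm is narrow. In every phase, $|\cut_\Gamma(A)-\cut_H(A)|\le3\eta\cut_H(A)$ for all $A\subseteq\Pi$, and $\mu$ meets the conditions of Lemma~\ref{lem:cluster}.
\end{claim}
\begin{proof}
After a lookup of pivots, each node creates at most $sk$ edges of $\Gamma$. There are at most $s|R|\le2snM$ edges, so the first dealing uses at most $2sM=\tO(k)$ helpers. A sparsifier has $O(|\Pi|/\eta^2)=O(n/M^{0.7})$ edges. So $O(snM^{0.3})$ edges remain after the first sparsification, and $O(snM^{-0.4})\le n$ after the second.

We round weights up to multiples of $n^{-4}$ before sending them. This changes a cut by $O(n^{-2})$ and keeps empty cuts empty, while nonempty cuts of $\Gamma$ have weight at least $1$. So cuts are preserved up to a factor $1\pm(2+o(1))\eta$, which gives the stated inequality. Applied to single nodes, it gives $\vol(\Pi)\le3s|R|$. Hence $\mu(\Pi)\le2$. Every pivot has a preimage under $p$, so its weight is at least $1/n$.

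The blocks are determined by $H$, $p$ and $|R|$, which take $O(n)$ words. Steps 4 and 5 need $O(k)$ queries to the leader per node. Step 5 also looks up adjacency lists, which have length less than $k$ because blocks consist of exact nodes. Each node creates $O(\log n)$ bundles from blocks and fewer than $k$ from segments.
\end{proof}

\subsection{Correctness}

\begin{claim}\label{cl:shrink}
A phase leaves at most $M^{-0.05}|R|$ segments in $R$.
\end{claim}
\begin{proof}
Suppose that a segment starts at $x$, with $p(x)\in A_j$, and is not removed. Then it contributes an edge of $\Gamma$ between $A_j$ and $\Pi\setminus A_j^+$. In any weighted graph on $\Pi$, the total weight between these two sets equals
\[
\tfrac12\bigl(\cut(A_j)+\cut(A_j^+)-\cut(A_j^+\setminus A_j)\bigr).
\]
In $H$ this is zero, by the definition of $A_j^+$. The three cuts have total weight at most $2\vol(A_j^+)$ in $H$. So by Claim~\ref{cl:narrow}, the expression is at most $3\eta\vol(A_j^+)$ in $\Gamma$. The number of remaining segments is therefore at most
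\[
3\eta\sum_j\vol(A_j^+)\le3\eta\cdot3s|R|\cdot2K\le M^{-0.05}|R|,
\]
where we used $18sK\le K^2\le M^{0.05}$.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
An edge of $H$ joins pivots at distance at most $5s$ in $G$. So any two nodes of a block are at distance $O(hs)$. In Step 4 we have $x\in U_j$, so the witness taken there is an $O(hs)$-witness. The witnesses copied at the start are $(\Lambda+s)$-witnesses. This proves the first property.

By Claim~\ref{cl:shrink}, a class $M\ge K^{40}$ ends with at most $2nM\cdot M^{-1.05}\le n$ segments. The smaller classes have at most $2nK^{40}$ segments together. In each phase of each class we have $\sum_j|U_j|\le2Kn$, so the blocks contribute $O(nK^2\log^3n)$ shortcuts overall. The total is at most $nK^{41}$.

Finally, let $x$ be unmarked, and consider its segment to $y$. If the segment was never removed, it has its own bundle. Otherwise it lies in a block, which has fewer than $k$ nodes because $x$ stayed unmarked. The bundle of that block contains an $x$--$y$ path of weight $O(s+h^3)=O(s)$.
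\end{proof}

\section{The initial approximation}\label{sec:const}

We now compute $(D,O(D))$-scans for radii $D$ of every order of magnitude, and derive a constant-factor approximation from them.

\subsection{Searching through bundles}

\begin{lemma}\label{lem:search}
Let $1\le t\le8\log^{2/3}n$ be an integer. Suppose that a helper holds a set $F$ of $O(n)$ shortcuts, and that the nodes hold bundles with at most $n^{1+1/(12t)}$ shortcuts in total. Given $\Lambda$, a narrow algorithm gives each $v$ a set $C(v)\subseteq B(v,\Lambda)$ with the following property. If $|C(v)|<k$, then $C(v)$ contains every node joined to $v$ by a path of weight at most $\Lambda$ in the union of $F$ and at most $t$ bundles.
\end{lemma}
\begin{proof}
Using prefix sums, pack whole bundles into at most $2tn^{1/(12t)}$ bins of at most $n/t+k^2$ shortcuts each. Use one empty bin if there are no bundles. The number of $t$-tuples of bins is at most $(2t)^tn^{1/12}\le k$.

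For each tuple and each $i\in[k]$, a helper receives $F$ and the bins of the tuple, which is $O(n)$ words. Each node sends $\tO(k^4)$ words for this. For each $v$, the helper lists by identifier the nodes within distance $\Lambda$ of $v$ in the graph it received. It sends $v$ the $i$th node of the list, if there is one. Let $C(v)$ be the set of nodes that $v$ receives. If $|C(v)|<k$, then $v$ has received every list completely.
\end{proof}

\begin{lemma}\label{lem:finish}
Suppose that some nodes are marked, including all nodes of degree at least $k$, and that each marked node knows a $\Lambda_0$-witness. Suppose that every $v$ knows a set $C(v)\subseteq B(v,\Lambda_1)$ which has at least $k$ nodes, or contains a marked node, or contains $B(v,s)$. Then a narrow algorithm computes an $(s,\Lambda_0+\Lambda_1)$-scan.
\end{lemma}
\begin{proof}
If $|C(v)|\ge k$, then $v$ is full. Otherwise $v$ looks up the witness of each marked member of $C(v)$ and the adjacency list of each unmarked member. It becomes full if it receives a witness, and exact if it does not.
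\end{proof}

\subsection{Initial scans}

Define the \emph{degree of an edge} as the smaller of the degrees of its ends.

\begin{lemma}\label{lem:degree}
For every integer $a\ge1$, a narrow algorithm gives a helper a set $F$ of $O(n)$ shortcuts such that $d_F(x,y)\le12a^2$ for every edge $\{x,y\}$ with degree in $[n^{10/a},k)$.
\end{lemma}
\begin{proof}
For each power of two $M$, apply Lemma~\ref{lem:hit} to the neighborhoods of the nodes $x$ with $M\le\min\{\deg x,k\}<2M$. Each non-isolated node $x$ chooses a neighbor $p(x)$, and we put the edge $\{x,p(x)\}$ into $F$. By summing a geometric series, for $M\le k$ the nodes of degree at least $M$ choose $O(n/M^{0.9})$ distinct nodes.

Now fix $M$, and consider the edges in the statement whose degree lies in $[M,2M)$. There are at most $2nM$ of them, and if there is one, then $n^{1/a}\le(2M)^{0.1}$. For each such edge $\{x,y\}$, its end of smaller degree creates the shortcut $\{p(x),p(y)\}$ of weight $3$, using a lookup.

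Deal these shortcuts, and let each helper keep a $(2a-1)$-spanner of its share, with $O(n/M^{0.8})$ edges. This leaves $O(nM^{0.2})$ shortcuts. Doing it again leaves $O(n/M^{0.6})$, which we add to $F$. The sum over all $M$ is $O(n)$, and $d_F(x,y)\le2+3(2a-1)^2\le12a^2$.
\end{proof}

\begin{lemma}\label{lem:start}
There are narrow algorithms that compute
(a) an $(s,O(s^3))$-scan for any $s\le8\log^{2/3}n$, and
(b) an $(s,O(s\log^2n))$-scan for any $s\le n$.
\end{lemma}
\begin{proof}
Mark the nodes of degree at least $k$. They know $1$-witnesses.

For (a), apply Lemma~\ref{lem:degree} with $a=120s$, make each edge of degree less than $n^{1/(12s)}$ a bundle, and let $t=s$. For (b), take $a=\lceil\log n\rceil$, add the $O(n)$ edges of degree less than $2^{10}$ to $F$, use no bundles, and let $t=1$. In both cases run Lemma~\ref{lem:search} with $\Lambda=12a^2s$.

Take any path from $v$ with at most $s$ edges, and stop it at its first marked node if it has one. Each remaining edge has degree less than $k$, so it is a bundle or is spanned in $F$ with weight at most $12a^2$. Hence, if $|C(v)|<k$, the last node of the stopped path is in $C(v)$. So Lemma~\ref{lem:finish} applies.
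\end{proof}

\subsection{Growing the radius}

\begin{lemma}\label{lem:grow}
For every integer $h$ with $2\le h\le2\log^{2/9}n$, a narrow algorithm computes an $(h^9,O(h^9))$-scan.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:start}(a) gives an $(h^3,O(h^9))$-scan. It suffices to turn an $(s,\Lambda)$-scan into an $(hs,\Lambda+O(hs))$-scan for each of the six values $s=h^3,\dots,h^8$.

Apply Theorem~\ref{thm:cover}. Since $K^{41}\le n^{1/(12h)}$, we can run Lemma~\ref{lem:search} on the bundles, with $t=h$, $F=\emptyset$ and a weight bound $O(hs)$. For $y\in B(v,hs)$, cut a shortest $v$--$y$ path into at most $h$ pieces of length at most $s$. A piece that starts at an unmarked node is spanned by one bundle with weight $O(s)$. So from $v$, at most $h$ bundles lead either to $y$ or to a marked node. Lemma~\ref{lem:finish} gives the new scan.
\end{proof}

Let $h_*$ be the least power of two with $h_*^9\ge\log^2n$, and let $D_*=h_*^9$. Let $\mathcal D$ consist of the numbers $h^9$ for $h=2,4,\dots,h_*$, and the numbers $\ell D_*$ for powers of two $\ell\le n$. Its smallest element is $512$, consecutive elements differ by a factor of at most $512$, and its largest element exceeds $n$.

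\begin{lemma}\label{lem:allscans}
In $O(1)$ rounds we can compute a $(D,O(D))$-scan for all $D\in\mathcal D$.
\end{lemma}
\begin{proof}
Since $|\mathcal D|=O(\log n)$, it is enough to give a narrow algorithm for each $D$. Lemma~\ref{lem:grow} handles $D\le D_*$.

For $D=\ell D_*$, compute an $(\ell,O(\ell\log^2n))$-scan by Lemma~\ref{lem:start}(b). Mark the full nodes and the nodes within distance $\ell$ of a full node. After a lookup, each of them knows an $O(D)$-witness. Let $G_\ell$ be the unweighted graph on $V$ that joins two exact nodes when their distance is at most $\ell$. The same lookup tells each node its edges in $G_\ell$.

Compute a $(D_*,O(D_*))$-scan of $G_\ell$ by Lemma~\ref{lem:grow}. Let $C(v)$ be the witness or the ball that $v$ learns, so $C(v)\subseteq B(v,O(D))$. An unmarked node is adjacent in $G_\ell$ to all other nodes within distance $\ell$ of it in $G$. So if $C(v)$ is a ball without marked nodes, induction shows that $B(v,j\ell)\subseteq B_{G_\ell}(v,j)$ for all $j\le D_*$. Lemma~\ref{lem:finish} now applies.
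\end{proof}

\subsection{Conclusion}

\begin{theorem}\label{thm:const}
In unweighted undirected graphs, an $O(1)$-approximation of APSP can be computed deterministically in $O(1)$ rounds.
\end{theorem}
\begin{proof}
Run Lemma~\ref{lem:allscans}. A node whose component has fewer than $k$ nodes is never full, so it learns its whole component. For any other node $v$, let $\rho(v)$ be the largest $D\in\mathcal D$ at which it is exact, or $1$ if there is none. Then $v$ knows its distances to all nodes of $B(v,\rho(v))$. It is full at the next radius in $\mathcal D$, so it knows a $c\rho(v)$-witness for a constant $c$. In particular,
\[
\rho(v)\le r_k(v)\le c\rho(v).
\]

By Lemma~\ref{lem:hit}, choose $p(v)$ in this witness, using $O(n^{0.91})$ distinct nodes. Every $v$ announces $p(v)$ and $\rho(v)$. For each $y\in B(x,\rho(x))$, node $x$ creates the shortcut $\{p(x),p(y)\}$ of weight $c\rho(x)+d(x,y)+c\rho(y)$. By Lemma~\ref{lem:spanner}, all nodes learn an $O(1)$-spanner $F$ of these shortcuts. For $v\notin B(u,\rho(u))$, node $u$ outputs $c\rho(u)+d_F(p(u),p(v))+c\rho(v)$, or $\infty$ if $p(v)$ is undefined.

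Let $\rho(u)<d=d(u,v)<\infty$. Choose nodes $u=x_0,\dots,x_j=v$ on a shortest path, advancing $\min\{\rho(x_i),d(x_i,v)\}$ edges from $x_i$. Then $\sum_{i\le j-2}\rho(x_i)\le d$. By~\eqref{eq:lip}, each of the last two nodes has $\rho(x_i)\le d+c\rho(u)\le(1+c)d$. The shortcuts $\{p(x_i),p(x_{i+1})\}$ therefore have total weight at most $d+2c\sum_i\rho(x_i)=O(d)$, and the output is $O(d)$.
\end{proof}

\section{Distance tools}\label{sec:tools}

From here through Section~\ref{sec:near}, the graph may be weighted. We assume that every node $u$ knows values $\delta(u,v)$ with $d(u,v)\le\delta(u,v)\le\alpha\,d(u,v)$, where $\alpha$ is a constant. Hidden constants may depend on $\alpha$. Let $\kappa_0=\lfloor\sqrt n\rfloor$, and let $N_\kappa(x)$ be a set of $\kappa$ nodes with the smallest values $\delta(x,\cdot)$.

\subsection{Exact shortcuts}

\begin{lemma}[following~\cite{BCCDL}]\label{lem:shortcuts}
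For an integer $1\le\kappa\le\kappa_0$, in $O(1)$ rounds we can compute a matrix $J$ with zero diagonal and at most $\kappa$ finite entries in each row, such that $J[x,y]\ge d(x,y)$, with equality whenever $\alpha\,d(x,y)<r_\kappa(x)$.
\end{lemma}
\begin{proof}
Node $x$ looks up the $\kappa$ lightest edges at each node of $N_\kappa(x)$. For $y\in N_\kappa(x)$, it sets $J[x,y]$ to the distance in the graph it received.

Let $t=d(x,y)$ and $\alpha t<r_\kappa(x)$. All nodes $z$ with $\delta(x,z)\le\alpha t$ lie in $B(x,\alpha t)$, so there are fewer than $\kappa$ of them. Hence $B(x,t)\subseteq N_\kappa(x)$. Let $(z,z')$ be an edge of a shortest path from $x$ to $y$. Every edge at $z$ that is no heavier than this one ends in $B(x,t)$. So $(z,z')$ is among the $\kappa$ lightest edges at $z$, and $x$ receives the whole path.
\end{proof}

With $\kappa=\kappa_0$, this gives all distances in components with fewer than $\kappa_0$ nodes. We set these components aside, so that $r_\kappa(x)$ is finite for all $\kappa\le\kappa_0$.

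\subsection{Pivots}

\begin{lemma}\label{lem:pivots}
There is a constant $c$ with the following property. For an integer $1\le\kappa\le\kappa_0$, in $O(1)$ rounds all nodes can learn a set $S$ and, for every $x$, a pivot $p(x)\in S$ and a number $\pi(x)$ with
\[
d(x,p(x))\le\pi(x)\le c\,r_\kappa(x).
\]
Moreover, $|S|=O(n/\kappa^{0.9})$, and $|S|=O(\sqrt n)$ if $\kappa=\kappa_0$.
\end{lemma}
\begin{proof}
Choose $p(x)\in N_\kappa(x)$ by Lemma~\ref{lem:hit}, and announce it together with $\pi(x)=\delta(x,p(x))\le\alpha r_\kappa(x)$. This proves the lemma for $\kappa<\kappa_0$.

For $\kappa=\kappa_0$, this gives $O(n^{0.55})$ preliminary pivots. Apply Lemma~\ref{lem:spanner} to their pairs, weighted by $\delta$, and add the shortcuts $\{x,p(x)\}$ of weight $\pi(x)$. All nodes know the resulting graph $F$. If $y\in B(x,r_\kappa(x))$, then $r_\kappa(y)\le2r_\kappa(x)$ by~\eqref{eq:lip}, and so $d_F(x,y)=O(r_\kappa(x))$. Hence the smallest ball of $F$ around $x$ with at least $\kappa$ nodes has radius $r'(x)=O(r_\kappa(x))$.

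Every node now locally goes through these balls in the same order of nondecreasing radius, and keeps each ball that is disjoint from those kept before. Let $S$ be the set of their centers, so $|S|\le n/\kappa_0$. The ball of any $x$ meets a kept ball of radius at most $r'(x)$. Redefine $p(x)$ as the center of that ball, and set $\pi(x)=2r'(x)$.
\end{proof}

\section{Multi-source shortest paths}\label{sec:mssp}

The top level of our hierarchy needs distances from $O(\sqrt n)$ sources.

\begin{theorem}\label{thm:mssp}
Given an $\alpha$-approximation of APSP for constant $\alpha$, and $0<\epsilon\le1$, we can compute $(1+\epsilon)$-approximate distances from any $O(\sqrt n)$ sources deterministically in $O(1/\epsilon)$ rounds.
\end{theorem}
\begin{proof}
Apply Lemmas~\ref{lem:shortcuts} and~\ref{lem:pivots} with $\kappa=\kappa_0$, and write $r=r_{\kappa_0}$. Add to $G$ the shortcuts in $J$ and the shortcuts $\{x,p(x)\}$ of weight $\pi(x)$. Let $A$ be the symmetric weight matrix of the result, with zero diagonal. Let $T$ consist of the sources and the pivots, and let $b=\lceil2c\alpha/\epsilon\rceil$.

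Compute the rows of $A^{4b+2}$ indexed by $T$, using $O(b)$ products of type $(\sqrt n,n,\sqrt n)$. Their $T\times T$ part has $O(n)$ entries, and all nodes learn it as a weighted graph $F$ on $T$. For each source $u$, node $v$ computes the estimate $\min_{t\in T}\{d_F(u,t)+A^{4b+2}[t,v]\}$.

To bound this estimate, traverse a shortest $u$--$v$ path in \emph{strides}. A stride from $x$ uses $J$ to reach the last node $y$ of the path with $\alpha\,d(x,y)<r(x)$, and then follows one more edge if $y\ne v$. A stride uses at most two edges of $A$ and incurs no error. Except for the last stride, a stride from $x$ has length at least $r(x)/\alpha\ge\pi(x)/(c\alpha)$.

Divide the strides other than the last into consecutive groups of $b$, leaving fewer than $b$ over. In each group, at the first node $x$ of its shortest stride, make a detour to $p(x)$ and back. The detour costs $2\pi(x)$, which is at most a fraction $2c\alpha/b\le\epsilon$ of the length of the group. The resulting walk has weight at most $(1+\epsilon)d(u,v)$. The visited pivots cut it into parts of at most $2b$ strides and two pivot shortcuts each. So every part has at most $4b+2$ edges, and the estimate is at most the weight of the walk.
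\end{proof}

\section{All-pairs shortest paths}

\subsection{Near-additive approximation}\label{sec:near}

\subsubsection{Algorithm description}

Let $\gamma\in(0,1]$ be a small constant multiple of $\epsilon$, to be fixed at the end. Set
\[
m=\lceil\gamma^{-2}\log(2/\gamma)\rceil,\qquad q=\lceil1/\gamma\rceil,\qquad
g=\min\{j\in\mathbb N:(2/3)^jm\le0.9\},\qquad L=(q+1)g.
\]
Then $L=O(\gamma^{-1}\log(2/\gamma))$ and $L/m=O(\gamma)$. For $0\le i\le L$, let
\[
\lambda_i=n^{(2/3)^i/2},\qquad \kappa_i=\lfloor\lambda_i\rfloor\ge\lambda_i/2.
\]
Minima of matrices are taken entrywise.

\begin{oframed}
\begin{enumerate}
\item For $0\le i\le L$, apply Lemmas~\ref{lem:shortcuts} and~\ref{lem:pivots} with $\kappa=\kappa_i$ to obtain $J_i$, $S_i$, $p_i$ and $\pi_i$. Let $\bar J_i=\min\{J_i,J_i^{\mathsf T}\}$. Let $Q_i[p_i(x),x]=\pi_i(x)$ for each $x$, with all other entries infinite.
\item Let $E_0$ contain $(1+\gamma)$-approximate distances from $S_0$, computed by Theorem~\ref{thm:mssp}. Its rows outside $S_0$ are infinite.
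\item For $0\le i<L$, compute
\[
E_{i+1}=Q_{i+1}\star\min\{I,\,E_i^{\mathsf T}\star Q_i\}\star\bar J_i^{\,m}.
\]
\item Output the minimum of $J_g^{\,m}$ and the matrices
\[
J_{i+g}^{\,m}\star Q_i^{\mathsf T}\star E_i\qquad\text{for }i=g,2g,\dots,qg.
\]
\end{enumerate}
\end{oframed}

Thus $E_i$ holds estimates from the pivots of level $i$ to all nodes. In Step 4, a node $u$ tries every $x$ that it can reach by $m$ shortcuts of level $i+g$, moves to $p_i(x)$, and continues with $E_i$.

\subsubsection{Complexity}

\begin{lemma}\label{lem:time}
The algorithm takes $O(Lm)$ rounds.
\end{lemma}
\begin{proof}
Steps 1 and 2 take $O(L)$ rounds. The other steps consist of $O(Lm)$ products, and we check that each takes $O(1)$ rounds. The matrices $Q_i$ have density $1$, so this holds for every product with a factor $Q_i$ or $Q_i^{\mathsf T}$.

In Step 3, we multiply by $\bar J_i$ from the right, one factor at a time. All intermediate results have finite entries only in the rows of $S_{i+1}$. The type is therefore $(|S_{i+1}|,\kappa_i,|S_{i+1}|)$, and
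\[
|S_{i+1}|^2\kappa_i=O\bigl(n^2\lambda_{i+1}^{-1.8}\lambda_i\bigr)=O\bigl(n^2\lambda_i^{-0.2}\bigr)=O(n^2).
\]

For Step 4, let $i\in\{0,g,\dots,qg\}$. For $j\le m$, each row of $J_{i+g}^{\,j}$ has at most
\[
\lambda_{i+g}^{m}=\lambda_i^{(2/3)^gm}\le\lambda_i^{0.9}\le\sqrt n
\]
finite entries. So these powers are computed by products of type $(\sqrt n,\sqrt n,\sqrt n)$. Each row of $Q_i^{\mathsf T}$ has at most one finite entry, so $J_{i+g}^{\,m}\star Q_i^{\mathsf T}$ also has density $\lambda_i^{0.9}$. Its product with $E_i$ has type $(\lambda_i^{0.9},\,n/\lambda_i^{0.9},\,n)$.
\end{proof}

\subsubsection{Correctness}

Fix distinct nodes $u,v$ in one component, and a shortest $u$--$v$ path $P$ of length $d$ whose heaviest edge has weight $W$. Write $P[x,y]$ for the part of $P$ between $x$ and $y$, in either direction. Let
\[
\tau=d/m+W,\qquad\theta=c\alpha\tau,
\]
with $c$ from Lemma~\ref{lem:pivots}. Call $x$ \emph{$i$-dense} if $r_{\kappa_i}(x)\le\alpha\tau$. An $i$-dense node has $\pi_i(x)\le\theta$, and it is also $j$-dense for all $j\ge i$.

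\begin{claim}\label{cl:walk}
Let $x,y\in P$. If no node of $P[x,y]$ other than $y$ is $i$-dense, then $J_i^{\,m}[x,y]=d(x,y)$.
\end{claim}
\begin{proof}
If $z$ is not $i$-dense, then $J_i[z,z']=d(z,z')$ for all $z'\in B(z,\tau)$, by Lemma~\ref{lem:shortcuts}. Starting at $x$, repeatedly jump towards $y$, to the farthest node of $P[x,y]$ within distance $\tau$. A jump that does not end at $y$ has length more than $\tau-W=d/m$. So we reach $y$ in at most $m$ jumps.
\end{proof}

\begin{claim}\label{cl:levels}
For $0\le i\le L$ and all $x,y\in P$,
\[
E_i[p_i(x),y]\le(1+\gamma)\,d(x,y)+2\pi_i(x)+3i\theta.
\]
\end{claim}
\begin{proof}
For $i=0$, the left side is at most $(1+\gamma)(\pi_0(x)+d(x,y))$, which suffices. Assume the claim for $i$. If $P[x,y]$ has no $i$-dense node, then the term $I$ in Step 3 and Claim~\ref{cl:walk} give $E_{i+1}[p_{i+1}(x),y]\le\pi_{i+1}(x)+d(x,y)$.

Otherwise, let $z$ be the $i$-dense node of $P[x,y]$ closest to $y$. Claim~\ref{cl:walk}, applied from $y$ to $z$, and the symmetry of $\bar J_i$ give $\bar J_i^{\,m}[z,y]=d(z,y)$. By Step 3 and the induction hypothesis for the pair $(z,x)$,
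\begin{align*}
E_{i+1}[p_{i+1}(x),y]
&\le\pi_{i+1}(x)+E_i[p_i(z),x]+\pi_i(z)+d(z,y)\\
&\le\pi_{i+1}(x)+(1+\gamma)\,d(x,z)+3\pi_i(z)+3i\theta+d(z,y)\\
&\le\pi_{i+1}(x)+(1+\gamma)\,d(x,y)+3(i+1)\theta.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:error}
The output for $(u,v)$ is at most $(1+O(\gamma))\,d+O(L)\,W$.
\end{lemma}
\begin{proof}
If $P$ has no $g$-dense node, then $J_g^{\,m}[u,v]=d$ by Claim~\ref{cl:walk}. Otherwise, for $g\le i\le L$, let $x_i$ be the $i$-dense node of $P$ closest to $u$. Then
\[
d\ge d(u,x_g)\ge d(u,x_{2g})\ge\dots\ge d(u,x_{(q+1)g})\ge0.
\]
So there is an $i\in\{g,2g,\dots,qg\}$ with $d(x_{i+g},x_i)\le d/q\le\gamma d$. Put $x=x_{i+g}$.

No node before $x$ on $P$ is $(i+g)$-dense, so $J_{i+g}^{\,m}[u,x]=d(u,x)$ by Claim~\ref{cl:walk}. Since $x_i$ is $i$-dense, \eqref{eq:lip} gives $r_{\kappa_i}(x)\le\gamma d+\alpha\tau$, and hence $\pi_i(x)\le c\gamma d+\theta$. By Claim~\ref{cl:levels}, the output is at most
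\begin{align*}
d(u,x)+\pi_i(x)+E_i[p_i(x),v]
&\le(1+\gamma)\,d+3\pi_i(x)+3i\theta\\
&\le(1+\gamma+3c\gamma)\,d+3L\theta.
\end{align*}
Finally, $L\theta=O(Ld/m+LW)=O(\gamma d+LW)$.
\end{proof}

\subsubsection{Conclusion}

Choose $\gamma$ so that the $O(\gamma)$ term in Lemma~\ref{lem:error} is at most $\epsilon$. Together with Lemma~\ref{lem:time}, this proves our reduction.

\begin{theorem}\label{thm:reduction}
Let $G$ be undirected with polynomially bounded positive integer weights, and let $0<\epsilon\le1$. Given a constant-factor approximation of APSP, a deterministic algorithm computes in $O(\epsilon^{-3}\log^2(2/\epsilon))$ rounds, for all $u,v$, an estimate between $d(u,v)$ and $(1+\epsilon)d(u,v)+O(\epsilon^{-1}\log(2/\epsilon))\,W(u,v)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
By~\cite[Theorem 1.4]{CDMV}, an $O(1)$-approximation of APSP in such graphs can be computed deterministically in $O(\log\log\log n)$ rounds. Apply Theorem~\ref{thm:reduction} to it.
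\end{proof}

\subsection{Short distances in unweighted graphs}\label{sec:short}

It remains to keep the estimate within $2d$ when $d$ is at most a constant $d_0$. Let $G$ be unweighted, and set $\Delta=n^{5/9}$, $k_1=\lceil n^{1/3}\rceil$ and $k_2=\lceil n^{2/9}\rceil$. Let $G'$ be the subgraph induced by the nodes of degree less than $\Delta$. Write $B'$ for its balls and $A$ for its weight matrix with zero diagonal. The symbols $p_j$ and $Q_j$ are defined afresh below.

\subsubsection{Algorithm description}

\begin{oframed}
\begin{enumerate}
\item By Lemma~\ref{lem:hit}, find a set $S$ of $O(\sqrt n)$ nodes that contains a neighbor of every node of degree at least $\Delta$. Compute distances from $S$ up to $d_0+1$, and for each pair the shortest such route through a node of $S$.
\item For $j=1,2$, each node $u$ of $G'$ finds its largest ball $B'(u,t)$ with $t\le d_0$ and fewer than $k_j$ nodes. Row $u$ of a matrix $X_j$ holds the distances in $G'$ to the nodes of this ball. If $t<d_0$, then $u$ also finds $k_j$ nodes of $B'(u,t+1)$, chooses $p_j(u)$ among them by Lemma~\ref{lem:hit}, and sets $Q_j[p_j(u),u]=t+1$. All other entries are infinite.
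\item Compute the matrices
\[
Q_1^{\mathsf T}\star(Q_1\star A^{d_0}),\qquad
Q_2^{\mathsf T}\star(Q_2\star X_1\star A\star X_1^{\mathsf T}),\qquad
X_2\star A\star X_2^{\mathsf T}.
\]
\item Equal or adjacent nodes output their distance. Every other pair outputs the least estimate found in either direction.
\end{enumerate}
\end{oframed}

\subsubsection{Complexity}

\begin{lemma}\label{lem:shorttime}
For constant $d_0$, the algorithm takes $O(1)$ rounds.
\end{lemma}
\begin{proof}
Step 1 uses $O(d_0)$ products of types $(\sqrt n,n,\sqrt n)$ and $(\sqrt n,\sqrt n,n)$. In Step 2, node $u$ runs a breadth-first search until it has seen $k_j$ nodes or reached depth $d_0$. Each layer takes one lookup of adjacency lists truncated to $k_j$ entries.

The matrices $Q_1$ and $Q_2$ have finite entries in $O(n^{0.7})$ and $O(n^{0.8})$ rows, respectively. They have density $1$, so products with them or their transposes take $O(1)$ rounds, and $Q_2\star X_1$ has density $k_1$. We evaluate from left to right, respecting the parentheses. The remaining products then have the types
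\[
(n^{0.7},n^{5/9},n^{0.7}),\quad
(n^{1/3},n^{5/9},n^{0.8}),\quad
(n^{0.8},n^{1/3},n^{0.8}),\quad
(n^{2/9},n^{5/9},n^{7/9}),\quad
(n^{7/9},n^{2/9},n).
\]
In each type the exponents sum to at most $2$.
\end{proof}

\subsubsection{Correctness}

\begin{lemma}\label{lem:short}
If $d=d(u,v)\le d_0$, the output for $(u,v)$ is at most $2d$.
\end{lemma}
\begin{proof}
We may assume $d\ge2$. If a shortest $u$--$v$ path contains a node of degree at least $\Delta$, then Step 1 gives at most $d+2\le2d$. Otherwise the path lies in $G'$. Let $t=\lfloor d/2\rfloor$. The path consists of $t$ edges from $u$, at most one middle edge, and $t$ edges to $v$. By symmetry, assume $b=|B'(u,t)|\ge|B'(v,t)|$.

\textbf{Case 1:} $b\ge k_1$. Then $Q_1[p_1(u),u]\le t$, and the first matrix of Step 3 gives at most $2t+d\le2d$.

\textbf{Case 2:} $k_2\le b<k_1$. Then $Q_2[p_2(u),u]\le t$, and both $B'(u,t)$ and $B'(v,t)$ are recorded in $X_1$. The second matrix gives at most $2t+d\le2d$.

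\textbf{Case 3:} $b<k_2$. Both balls are recorded in $X_2$, and the third matrix gives $d$.
\end{proof}

\subsubsection{Conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute a constant-factor approximation by Theorem~\ref{thm:const}. Since all weights are $1$, Theorem~\ref{thm:reduction} gives the first term of the minimum within the stated number of rounds.

Run Theorem~\ref{thm:reduction} once more with accuracy $1/2$. This gives estimates of at most $3d/2+\beta_0$ for an absolute constant $\beta_0$, which is at most $2d$ when $d\ge2\beta_0$. Lemmas~\ref{lem:shorttime} and~\ref{lem:short} with $d_0=\lceil2\beta_0\rceil$ cover the other pairs. Output the least of the three estimates.
\end{proof}

\section{Discussion}

For unweighted undirected graphs and fixed $\epsilon$, a constant number of rounds gives a $(1+\epsilon)$-approximation of all distances above a constant. The hidden constants in our bounds are large, and we have not tried to reduce them.

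We do not obtain a constant number of rounds for weighted graphs. By Theorem~\ref{thm:reduction}, any constant-factor approximation in constant rounds would remove the $\log\log\log n$ term from Theorem~\ref{thm:weighted}. Our proof of Theorem~\ref{thm:const} does not extend, because with weights the additive term of Lemma~\ref{lem:emulator} is multiplied by the heaviest edge weight.

It is also open whether the additive term in Theorem~\ref{thm:main} must grow as $\epsilon$ decreases. The reduction from Boolean matrix multiplication does not rule out an estimate of $(1+\epsilon)d+2$ in a number of rounds that depends only on $\epsilon$.

\end{document}
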